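# Ensembles without Bootstrapping: A Short Proof of the KL Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble can be diversified by randomizing its prior functions, its data, or both. For Bayesian linear regression, Dwaracherla et al. (2022) showed that an unbiased ensemble that randomizes only its prior functions stays far from the posterior when the signal-to-noise ratio differs across directions. We give a simpler proof of their theorem at full strength. Their lower bound is exactly the amount by which the agent's expected KL divergence falls when its prior variance is redistributed across directions. The theorem follows because the remaining divergence is nonnegative. The proof needs no formula for the divergence between Gaussians, no matrix inequality, and no optimization.

## 1 Introduction

An agent that represents uncertainty by an ensemble needs its models to disagree in the way that posterior samples would. Two common sources of disagreement are *prior functions*, which pull each model toward its own random anchor, and *bootstrapping*, which trains each model on its own perturbation of the data. Can well-tuned prior functions make bootstrapping unnecessary?

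The main theorem of Dwaracherla et al. (2022) gives a negative answer for unbiased agents in linear regression. It bounds the expected Kullback–Leibler (KL) divergence between the posterior and the ensemble from below, in terms of signal-to-noise ratios (SNRs) along orthogonal directions. Their proof computes this divergence in closed form, estimates its expectation, and minimizes the estimate over the prior scale.

We prove the same theorem without computing the divergence. We compare the agent with a second agent whose anchors have the same total variance, allocated according to the SNRs. In the expected log-likelihood ratio of the two agents, the quadratic terms cancel, and the normalizing constants give the bound.

Section 2 discusses earlier work, and Section 3 lists the facts about KL divergence that we use. Section 4 presents the model, the theorem and two by-products of the proof, and Section 5 concludes. The complete proof of the theorem is in Appendix A.1.

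## 2 Literature review

Lu and Van Roy (2017) and Osband et al. (2018) train ensembles by perturbing both the regularizer and the labels, which yields exact posterior samples in Gaussian linear regression. Pearce et al. (2020) perturb only the center of the regularizer, which they call the *anchor*. They write the trained model as an affine function of its anchor and find the data-dependent anchor covariance that recovers the posterior ($\sigma_0^2K$ in the notation below). We use their affine description, and the anchor covariance of our second agent is proportional to the expectation of theirs.

Theorem 1 is due to Dwaracherla et al. (2022), and their proof is the only earlier one we know. Our comparisons refer to Appendix B.3 of their arXiv text; we have not examined the later journal version.

Comparing a distribution with a well-chosen Gaussian, so that only second moments matter, is a classical device. It gives the textbook proof that Gaussians maximize entropy (Cover and Thomas, 2006, Chapter 8). Cover and Thomas (1988) use it to derive determinant inequalities, including the concavity of $\ln\det$ on which the original proof relies. Our contribution is a choice of comparison that gives the theorem directly, for all prior scales at once.

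## 3 Preliminaries

We identify a distribution on $\mathbb R^d$ with its density when it has one. The KL divergence is $\mathbf d_{\rm KL}(p\,\|\,q)=\int\ln(dp/dq)\,dp$, and it is infinite if $p$ is not absolutely continuous with respect to $q$.

We use three elementary properties. First, the divergence is nonnegative, because $\ln x\le x-1$. Second, it is unchanged when the same invertible affine map is applied to both distributions, because the Jacobians cancel. Third, if $g$ and $q$ are positive densities and $\ln(g/q)$ is $p$-integrable, splitting the logarithm gives

$$
\mathbf d_{\rm KL}(p\,\|\,q)=\mathbf d_{\rm KL}(p\,\|\,g)+\int\ln\frac gq\,dp. \tag{1}
$$

## 4 Bayesian linear regression

The setting is that of Dwaracherla et al. (2022). The unknown coefficient vector is $\theta_*\sim N(0,\sigma_0^2I)$ in $\mathbb R^d$, with $\sigma_0>0$. The dataset $\mathcal D_T$ consists of pairs $(X_t,Y_{t+1})$ with

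$$
Y_{t+1}=\theta_*^\top X_t+W_{t+1},\qquad t=0,\dots,T-1 .
$$

The inputs are i.i.d. and independent of $\theta_*$. Given $\theta_*$ and the inputs, the noises are independent, with $W_{t+1}\sim N(0,\sigma^2(X_t))$ and $\sigma^2(\cdot)>0$. By Gaussian conjugacy, the posterior is $N(\mu_T,\sigma_0^2K^{-1})$, where

$$
K=I+\sum_{t=0}^{T-1}\frac{\sigma_0^2}{\sigma^2(X_t)}X_tX_t^\top,\qquad
\mu_T=K^{-1}\sum_{t=0}^{T-1}\frac{\sigma_0^2}{\sigma^2(X_t)}X_tY_{t+1}. \tag{2}
$$

### 4.1 Ensemble agents without bootstrapping

An `ensemble-P` agent fixes a weight function $\nu(\cdot)\ge0$, a regularization coefficient $\lambda\ge0$ and a prior scale $\hat\sigma_0\ge0$ before seeing the data. Its $m$-th model draws an independent anchor $\tilde\theta_m\sim N(0,\hat\sigma_0^2I)$ and solves

$$
\hat\theta_m\in\arg\min_\theta\ \sum_{t=0}^{T-1}\frac{\nu(X_t)}2\big(\theta^\top X_t-Y_{t+1}\big)^2+\frac\lambda2\|\theta-\tilde\theta_m\|_2^2 .
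$$

Ties can occur only when $\lambda=0$, and we break them as a function of the data.[^1] When $\lambda>0$, setting the gradient to zero gives $\hat\theta_m=\hat\mu_T+H^{-1}\tilde\theta_m$, where

$$
H=I+\sum_{t=0}^{T-1}\frac{\nu(X_t)}\lambda X_tX_t^\top,\qquad
\hat\mu_T=H^{-1}\sum_{t=0}^{T-1}\frac{\nu(X_t)}\lambda X_tY_{t+1}. \tag{3}
$$

The agent is *unbiased* if $\mathbb E[\hat\theta_m\mid\mathcal D_T]=\mu_T$ almost surely. Its error is

$$
L=\mathbb E\Big[\mathbf d_{\rm KL}\big(\mathbb P(\theta_*\in\cdot\mid\mathcal D_T)\,\big\|\,\mathbb P(\hat\theta_m\in\cdot\mid\mathcal D_T)\big)\Big].
$$

[^1]: For positive weights, the tie-breaking rule is immaterial. If $\lambda=0$ and some $X_t\neq0$, all minimizers lie in a proper affine subspace, so the divergence is infinite under any rule. If all inputs vanish almost surely, the bound in Theorem 1 is zero.

### 4.2 Benefits of bootstrapping

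A suitably bootstrapped ensemble samples from the exact posterior and so has zero error. Without bootstrapping, the error is bounded below in terms of the matrix

$$
\Gamma=\mathbb E\big[\sigma_0^2X_tX_t^\top/\sigma^2(X_t)\big],
$$

which is taken to be finite, as the original statement requires. Its eigenvalues $\gamma_1,\dots,\gamma_d\ge0$ are the expected SNRs along its eigenvectors. Write $\bar\gamma$ for their average.

**Theorem 1** (Dwaracherla et al., 2022). *Every unbiased `ensemble-P` agent, whatever its parameters $\nu(\cdot)$, $\lambda$ and $\hat\sigma_0$, satisfies*

$$
L\ \ge\ \frac12\sum_{i=1}^d\ln\frac{1+T\bar\gamma}{1+T\gamma_i}. \tag{4}
$$

The proof, in Appendix A.1, asks which anchor would have produced the true vector $\theta_*$. That anchor has variance proportional to $1+T\gamma_i$ in direction $i$, whereas the agent gives its anchors equal variance in all directions. Correcting the proportions, with the total held fixed, lowers $L$ by exactly the right side of (4). Table 1 compares this argument with the original one.

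| Task | Original proof | This proof |
|---|---|---|
| Use unbiasedness | Asserts a classification of the unbiased pairs $(\nu,\lambda)$ | Substitutes noiseless labels |
| Handle the divergence | Computes the ensemble covariance and applies the multivariate Gaussian KL formula | Takes a ratio of scalar Gaussian densities and uses $\mathbf d_{\rm KL}\ge0$ |
| Average over the data | Concavity of $\ln\det$ and Jensen's inequality | Linearity of expectation |
| Remove the prior scale | Solves a minimization problem | It cancels |

*Table 1: Ingredients of the two proofs of Theorem 1.*

The same computation gives two further statements. They are proved in Appendix A.2, and Theorem 1 does not depend on them. The first identifies the slack in (4). The second covers biased agents and non-Gaussian posteriors, for which the closed form in the original proof is not valid.

**Proposition 1** (exact gain). *Take an unbiased agent with $\lambda,\hat\sigma_0>0$. Let $L'$ be its error after the anchor covariance is changed to $\hat\sigma_0^2(I+T\Gamma)/(1+T\bar\gamma)$. Then $L$ equals $L'$ plus the right side of (4).*

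**Proposition 2** (general agents). *Take any agent with $\lambda,\hat\sigma_0>0$ for which*

$$
\Gamma'=\mathbb E\big[\nu^2(X_t)\,\sigma^2(X_t)\,X_tX_t^\top\big]\big/(\lambda^2\sigma_0^2)
$$

*is finite. Then (4) holds with the eigenvalues of $\Gamma'$ in place of those of $\Gamma$. This remains true if the prior and the conditional noise laws are replaced by any laws with the same means and covariances.*

## 5 Conclusion

The lower bound of Dwaracherla et al. (2022) measures what an unbiased agent loses by drawing isotropic anchors instead of anchors shaped by the expected SNRs. With this interpretation, the theorem follows from a second-moment identity and the nonnegativity of KL divergence.

## References

T. M. Cover and J. A. Thomas. Determinant inequalities via information theory. *SIAM Journal on Matrix Analysis and Applications*, 9(3):384–392, 1988.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

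V. Dwaracherla, Z. Wen, I. Osband, X. Lu, S. M. Asghari, and B. Van Roy. Ensembles for uncertainty estimation: Benefits of prior functions and bootstrapping. arXiv:2206.03633, 2022. Journal version in *Transactions on Machine Learning Research*, 2023.

X. Lu and B. Van Roy. Ensemble sampling. In *Advances in Neural Information Processing Systems*, 2017.

I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. In *Advances in Neural Information Processing Systems*, 2018.

T. Pearce, F. Leibfried, A. Brintrup, M. Zaki, and A. Neely. Uncertainty in neural networks: Approximately Bayesian ensembling. In *AISTATS*, 2020. arXiv:1810.05546.

## Appendix A: Bayesian linear regression

### A.1 Proof for Theorem 1

If $\lambda=0$ or $\hat\sigma_0=0$, then $\hat\theta_m$ is a function of the data and $L=\infty$. Assume that both are positive.

**Pass to anchors.** Given the inputs, $\hat\mu_T$ and $\mu_T$ are linear in the labels, and the labels have a joint density. Unbiasedness therefore makes the two linear maps identical, for almost every input sequence. At the labels $Y_{t+1}=X_t^\top\theta$, equations (3) and (2) give $\theta-H^{-1}\theta=\theta-K^{-1}\theta$. Since $\theta$ is arbitrary, $H=K$.

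Given $\mathcal D_T$, the invertible map $\theta\mapsto K(\theta-\mu_T)$ thus sends $\hat\theta_m$ to its anchor, which has law $q=N(0,\hat\sigma_0^2I)$. It sends $\theta_*$ to a vector $U$ with conditional law $p=N(0,\sigma_0^2K)$. Hence $L=\mathbb E[\mathbf d_{\rm KL}(p\,\|\,q)]$.

**Redistribute the variance.** Use coordinates in an orthonormal eigenbasis of $\Gamma$, and put $r_i=(1+T\gamma_i)/(1+T\bar\gamma)$, so that $\sum_i(r_i-1)=0$. Since $\mathbb E[K]=I+T\Gamma$, we have $\mathbb E[U_i^2]=c\,r_i$ with $c=\sigma_0^2(1+T\bar\gamma)$. Let $g$ be the product of the scalar densities $N(0,\hat\sigma_0^2r_i)$. By (1) and $\mathbf d_{\rm KL}(p\,\|\,g)\ge0$,

$$
\begin{aligned}
L\ \ge\ \mathbb E\left[\ln\frac{g(U)}{q(U)}\right]
&=\sum_{i=1}^d\left[-\frac12\ln r_i+\Big(1-\frac1{r_i}\Big)\frac{\mathbb E[U_i^2]}{2\hat\sigma_0^2}\right]\\
&=-\frac12\sum_{i=1}^d\ln r_i+\frac{c}{2\hat\sigma_0^2}\sum_{i=1}^d(r_i-1)
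\ =\ -\frac12\sum_{i=1}^d\ln r_i .
\end{aligned}\tag{5}
$$

The log ratio is integrable because $U$ has finite second moments. The last expression is the right side of (4). ∎

### A.2 Proofs for Propositions 1 and 2

**Proof for Proposition 1.** The modified agent has the same $H$ and $\hat\mu_T$, and its anchors have law $g$. The change of variables above gives $L'=\mathbb E[\mathbf d_{\rm KL}(p\,\|\,g)]$. By (1), this is exactly the term dropped in (5). ∎

**Proof for Proposition 2.** The map $\theta\mapsto H(\theta-\hat\mu_T)$ sends $\hat\theta_m$ to its anchor. By (3), it sends $\theta_*$ to

$$
U=\theta_*-\sum_{t=0}^{T-1}\frac{\nu(X_t)}\lambda X_tW_{t+1}.
$$

Thus $L=\mathbb E[\mathbf d_{\rm KL}(p\,\|\,q)]$, where $p$ is now the law of this $U$ given $\mathcal D_T$. Given $\theta_*$ and the inputs, the noises are independent and centered, so the cross terms vanish and $\mathbb E[UU^\top]=\sigma_0^2(I+T\Gamma')$. Computation (5) uses only the second moments of $U$, so it applies with $\Gamma'$ in place of $\Gamma$. ∎
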